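# Conformal Individual Treatment Effect Estimation under Anonymous Interference: Near-Twins and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Interference invalidates the coverage guarantee of weighted conformal prediction (WCP) for counterfactual outcomes. Without stability assumptions, the known repair charges for every calibration unit that the target affects, and it returns the whole outcome space on dense networks. We determine when a repair is needed if outcomes depend, in a completely arbitrary way, on the number or fraction of treated neighbors. The only obstruction is an abundance of *near-twins*, that is, adjacent units with almost identical neighborhoods. If near-twins are rare, unmodified WCP is asymptotically exact, however dense the network. Otherwise, no procedure gives bounded valid sets at all levels. On $k$-nearest-neighbor networks of $N$ units in dimension at least two, we show that the worst-case coverage loss of WCP is $\sqrt k/N$ up to logarithmic factors, in both the transductive and inductive settings. The known correction is of order $k/N$. We also prove asymptotic validity for distance-weighted exposures on the complete graph.

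## 1 Introduction

### 1.1 Motivation

A person's risk of infection depends on how many of their contacts are vaccinated, and a device's throughput depends on how many nearby devices transmit. In such systems one would like a reliable prediction of what a unit would have experienced under the treatment it did not receive. Without interference, WCP provides one (Tibshirani et al., 2019; Lei and Candès, 2021).

Zecchin and Simeone (2026) show that WCP can undercover under interference, since changing the target's treatment also changes the scores of other units. Their interference-adjusted method, IA-WCP, restores coverage by assuming the worst about each affected score. On a $k$-nearest-neighbor network, their opening example, the correction is of order $k/N$. Once the affected units hold more than a fraction $\alpha$ of the calibration weight, the prediction set is the whole outcome space. Their refinement, IA-WCP+, needs known bounds on the changes in the scores, and hence knowledge of the outcome mechanism.

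This leaves open whether the correction reflects a real loss of coverage. We show that, for the standard exposure maps, it mostly does not. One additional treated neighbor can change a single score arbitrarily. To shift a calibration quantile, however, many scores must move in the same direction at once. Units with different neighborhoods see different random counts, which prevents this coordination. The randomness of the assignment therefore supplies, in aggregate, the stability that IA-WCP+ assumes unit by unit.

### 1.2 Related Work

The closest work is Zecchin and Simeone (2026), whose model, ideal $p$-value and coupling viewpoint we use. General bounds for non-exchangeable conformal prediction compare whole score vectors in total variation (Barber et al., 2023), whereas we compare only a few scores at a time. The impossibility results of Tao et al. (2026) concern individual effects without interference.

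Anonymous interference goes back to Hudgens and Halloran (2008); see also Manski (2013). For average effects, Sävje et al. (2021) allow arbitrary responses when interference is sparse, and reciprocal spillovers already appear in their variance analysis. Li and Wager (2022) allow dense graphs but require three bounded derivatives of the response. Park and Wager (2026) treat dense graphs along convergent sequences of populations. Jin et al. (2026) study quantile effects under bounded degree. Our coverage bounds require neither sparsity nor regularity of the response.

The proofs borrow three ideas. Lemma 1 combines the smoothing of lattice sums behind the coupling of Mineka (1973) with the device of holding focal exposures fixed (Athey et al., 2018). Theorem 1 uses the Rademacher–Menshov dyadic decomposition. The moment estimate behind Theorem 3 was suggested by the estimate of Davie (2007) for rough functions averaged along a Brownian path.

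### 1.3 Contributions

- We bound the error in the realized coverage of WCP on every network by a *twin index* $\theta$ (Theorem 1). The bound is sharp on every network, up to logarithms and a term of order $N^{-1/2}$ (Proposition 1).
- We prove that $\theta\to0$ is necessary and sufficient both for the asymptotic validity of WCP and for the existence of any bounded procedure that is valid at all levels (Corollary 1).
- On geometric networks, we reduce the correction from $k/N$ to $\sqrt k/N$ up to logarithms, for transductive and inductive inference (Theorem 3). This order cannot be improved (Proposition 2).
- We prove asymptotic validity for weighted exposures under which every unit affects every other unit (Theorem 4).

## 2 Setting

Unit $i\in\{1,\dots,N\}$ has covariates $X_i$, a treatment $T_i\in\{0,1\}$, an exposure $E_i$ and real potential outcomes $Y_i(0),Y_i(1)$. Its neighborhood $\mathcal N_i\not\ni i$ is a permutation-equivariant function of $X_{1:N}$. The graph may be directed. The first assumption collects those of Zecchin and Simeone (2026).

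**Assumption 1 (Data model).** The $X_i$ are i.i.d. Given $X_{1:N}$, the $T_i$ are independent Bernoulli variables with known means $\pi_i=\pi(X_i)\in[\underline\pi,1-\underline\pi]$, where $\underline\pi>0$. Given covariates and treatments, the $E_i$ are independent, with a common kernel depending on $X_i$ and the multiset of pairs $(X_j,T_j)$, $j\in\mathcal N_i$. Given also the exposures, the pairs of potential outcomes are independent across units, with $Y_i(t)\sim P_t(\cdot\mid X_i,E_i)$. We observe $(X_i,T_i,E_i,Y_i(T_i))$.

**Assumption 2 (Anonymous interference).** The conditional law of $E_i$ depends on the treatments only through the count
$$K_i=\sum_{j\in\mathcal N_i}T_j .$$

This covers counts, fractions and thresholds. It includes five of the six exposure maps listed by Zecchin and Simeone (2026, Appendix B), and Section 5 treats the remaining one. A *model* is a choice of exposure and outcome kernels satisfying both assumptions. The outcome kernels are arbitrary and may change with $N$.

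### 2.1 Problem Formulation

In the *transductive* setting, we predict $Y_I(1)$ for a uniformly drawn unit $I$, conditionally on $T_I=0$. In the *inductive* setting, we observe a network of $N-1$ units and predict $Y_I(1)$ for a new unit $I=N$ that joins it. The *miscoverage* of a set $\Gamma_I$ is the probability that $Y_I(1)\notin\Gamma_I$.

The results for $Y_I(0)$ are analogous. A set for the individual treatment effect $Y_I(1)-Y_I(0)$ follows by differencing with the factual outcome in the transductive setting, and by a union bound in the inductive setting.

### 2.2 Weighted Conformal Prediction

Fix a score function $S$ and write $V_i=S(X_i,E_i,Y_i(1))$. Let $W_j=(1-\pi_j)/\pi_j$ in the transductive setting and $W_j=1/\pi_j$ in the inductive setting. WCP at level $\alpha\in(0,1)$ returns $\{y:p_I(S(X_I,E_I,y))>\alpha\}$, where
$$
p_i(v)=\frac{W_i+\sum_{j\ne i}T_jW_j\mathbf 1\{V_j\ge v\}}{W_i+\sum_{j\ne i}T_jW_j}. \tag{1}
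$$

The *ideal* $p$-value $p_I^{\rm int}$ replaces each $V_j$ by the score that unit $j$ would have in the $N$-unit network with $T_I$ set to one. It is not observable. Zecchin and Simeone (2026, Lemma 1 and Appendices C.1 and G.1) show in both settings that, given the treated set, these scores and $V_I$ are weighted exchangeable with weights $W_j$. Consequently,
$$
\Pr[p_I^{\rm int}(V_I)\le a]\le a\qquad\text{for all }a\ge0. \tag{2}
$$

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line.

## 3 Coverage on Arbitrary Networks

This section concerns the transductive setting, and all probabilities are conditional on $X_{1:N}$. Let $n_0$ be the number of control units, and let $M$ be the number of control units whose WCP set misses $Y_i(1)$. The miscoverage is $\mathbb EM/\mathbb En_0$, and $M/n_0$ is its realized counterpart.

### 3.1 The Twin Index

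Let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Write $i\sim j$ if $i\in\bar{\mathcal N}_j$ and $j\in\bar{\mathcal N}_i$; in particular, $i\sim i$. The *twin index* is
$$
\theta=\frac1{N^2}\sum_{(i,j):\,i\sim j}\frac1{1+s_{ij}},\qquad s_{ij}=|\bar{\mathcal N}_i\,\triangle\,\bar{\mathcal N}_j| . \tag{3}
$$
It lies in $[1/N,1]$. It tends to zero exactly when, for each fixed $s$, only $o(N^2)$ pairs satisfy $i\sim j$ and $s_{ij}\le s$.

**Examples.**

1. If the average degree is $k$, then $\theta\le(k+1)/N$.
2. If the neighborhoods are $G$ disjoint groups of equal size, then $\theta=1/G$. The peer-effect and traffic-slicing experiments of Zecchin and Simeone (2026) use group neighborhoods.
3. In an Erdős–Rényi graph with edge probability $1/2$, we have $\mathbb E\theta=O(1/N)$, although each unit affects half of the population.
4. For uniform covariates on $[0,1]$ and $k=\lfloor\gamma N\rfloor$ nearest neighbors, $0<\gamma<1$, the units in $[0,\gamma/3]$ share one closed neighborhood with probability tending to one. Hence $\theta$ stays bounded away from zero.

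### 3.2 Validity When Near-Twins Are Rare

**Theorem 1.** *Under Assumptions 1 and 2, for every network, score and level $\alpha$,*
$$
\frac1N\big\|(M-\alpha n_0)_+\big\|_{L^2}\le C\sqrt\theta\,\log(2/\theta), \tag{4}
$$
*where $C$ depends only on $\underline\pi$. If the scores are almost surely distinct, the same bound holds for $|M-\alpha n_0|$.*

*Proof.* See Appendix B.

Since $\mathbb En_0\ge\underline\pi N$, lowering the level of WCP by $1/\underline\pi$ times the right side of (4) gives finite-sample coverage $1-\alpha$. This correction depends only on the graph and $\underline\pi$. When $\theta\to0$, asymptotic validity requires no correction, so the graph need not be known.

We outline the proof. Let $\xi_i=1-T_i/\pi_i$. The coverage error is controlled by
$$
D=\sup_{v\in\mathbb R}\Big|\frac1N\sum_{i=1}^N\xi_i\mathbf 1\{V_i\ge v\}\Big| . \tag{5}
$$
Two summands are correlated only if $i\sim j$. In that case their covariance involves the effect of adding one to $K_i$, multiplied by the effect of adding one to $K_j$.

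To bound it, we look for pairs of other units whose treatments can be exchanged so that one count moves and the other stays fixed. We call such pairs *switches*. A supply of $m$ switches hides a unit shift of a count up to an error of order $m^{-1/2}$, whatever the response function. This produces the terms $1/(1+s_{ij})$. Finally, subsampling about $1/\theta$ units reduces the supremum in (5) to a number of thresholds that is polynomial in $1/\theta$.

The lower bounds in this section assume that $X_1,\dots,X_N$ are distinct, so that the outcome kernel can be prescribed separately for each unit. They use $E_i=K_i$ and $S(x,e,y)=y$.

**Proposition 1.** *Let $\pi\equiv1/2$. For every network and $\alpha\in(0,1)$, there is a model with almost surely distinct scores such that*
$$
\frac1N\|M-\alpha n_0\|_{L^2}\ge c\sqrt{\frac{\theta}{\log(2/\theta)}}-\frac C{\sqrt N},
$$
*where $c$ and $C$ depend only on $\alpha$.*

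*Proof.* See Appendix E.

### 3.3 Impossibility When Near-Twins Are Common

A *procedure* is any measurable, possibly randomized, rule that maps the observed data to sets $\Gamma_i$. It may know the graph, the propensities and the exposure map.

**Theorem 2.** *(a) For every network and procedure,*
$$
\sup_{\rm models}\Pr\big[Y_I(1)\notin\Gamma_I\ \text{ or }\ \Gamma_I\text{ is unbounded}\ \big|\ T_I=0\big]\ge\frac\theta2\,\underline\pi^{\,2/\theta}.
$$

*(b) For all $\alpha,\theta_0\in(0,1)$, there are $c>0$ and $N_0$, depending only on $\alpha,\theta_0,\underline\pi$, with the following property. Every network with $\theta\ge\theta_0$ and $N\ge N_0$ admits a model in which WCP has miscoverage at least $\alpha+c$.*

*Proof.* See Appendix C.

**Corollary 1.** *For a sequence of networks with distinct covariates, fixed $\underline\pi$ and $N\to\infty$, the following are equivalent.*

1. *The twin index tends to zero.*
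2. *For some $\alpha\in(0,1)$, or equivalently for every $\alpha$, WCP has miscoverage at most $\alpha+o(1)$, uniformly over models and scores.*
3. *For every $\alpha\in(0,1)$, some procedure has miscoverage at most $\alpha+o(1)$ and returns a bounded set with probability $1-o(1)$, uniformly over models.*

*Proof.* Theorem 1 shows that statement 1 implies statement 2 for every $\alpha$. It also gives statement 3, because WCP with score $|y|$ is bounded whenever the normalized weight of the target is at most $\alpha$, an event of probability $1-o(1)$. Conversely, suppose that $\theta\ge\theta_0>0$ along a subsequence. Theorem 2(b) contradicts statement 2 for every $\alpha$, and Theorem 2(a) contradicts statement 3 for small $\alpha$. ∎

## 4 A Square-Root Law for Geometric Networks

We now average over the covariates and find the order of the marginal coverage loss on geometric networks.

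**Assumption 3 (Geometric network).** The covariates have a density on $[0,1]^d$, $d\ge2$, bounded between two positive constants. One of the following rules is used:

- $\mathcal N_i$ consists of the $k$ nearest neighbors of unit $i$, where $1\le k\le(1-\varepsilon)(N-2)$ and $\varepsilon>0$;
- $\mathcal N_i$ consists of the other units within distance $r\le1/2$, where $k:=Nr^d\ge1$.

In the inductive setting, the law of $E_i$ depends only on $(X_i,K_i)$, through the same kernel for both network sizes.

**Theorem 3.** *Under Assumptions 1–3, in both the transductive and inductive settings, the observed and ideal $p$-values admit a coupling, with a common target score, such that*
$$
\sup_v|p_I(v)-p_I^{\rm int}(v)|\le\delta_N:=\frac{C\sqrt k\,(\log N)^{C}}{N} \tag{6}
$$
*with probability at least $1-C/N$. Consequently, for every $\alpha$,*
$$
\Pr[p_I(V_I)\le\alpha]\le\alpha+\delta_N+C/N. \tag{7}
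$$
*The constant $C$ depends only on $d$, $\varepsilon$, $\underline\pi$ and the density bounds.*

*Proof.* See Appendix D.

Thus WCP at level $\alpha-\delta_N-C/N$ has finite-sample coverage $1-\alpha$. With probability at least $1-C/N$, its set is contained in the ideal set at level $\alpha-2\delta_N-C/N$. When $k$ is proportional to $N$ and $\alpha$ is small, this set therefore approaches the ideal one in level, while IA-WCP returns the whole outcome space. Example 4 shows why dimension one is excluded.

To see where the square root comes from, note that $p_I^{\rm int}-p_I$ is a sum of about $k$ terms of size $1/N$. IA-WCP bounds each term separately. We instead bound a high moment of the sum. Among any few balls with distinct centers, each ball cuts through a cell formed by the others, and sample points on opposite sides of the cut form switches. As a result, the $k$ terms cancel almost as well as independent signs.

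**Proposition 2.** *Consider the nearest-neighbor rule of Assumption 3 with $\pi\equiv1/2$. For every $\alpha\in(0,1)$, there are a model and a score for which, in both settings,*
$$
\Pr[p_I(V_I)\le\alpha]\ge\alpha+\frac{c\sqrt k-C}{N},
$$
*where $c$ and $C$ depend only on $\alpha$.*

*Proof.* See Appendix E.

## 5 Weighted Exposures

We now replace Assumption 2 by
$$
E_i=\sum_{j\ne i}\kappa(X_i,X_j)T_j, \tag{8}
$$
where the weight function $\kappa$, the propensity function and the covariate law do not vary with $N$. A law on $\mathbb R^3$ is *spread out* if one of its convolution powers is not singular with respect to Lebesgue measure.

**Theorem 4.** *Suppose that Assumption 1 and (8) hold. Suppose also that, for almost every triple of covariates $(x_1,x_2,x_3)$, the law of*
$$T_1\big(\kappa(x_1,X_1),\kappa(x_2,X_1),\kappa(x_3,X_1)\big)$$
*is spread out. Then transductive WCP satisfies $\mathbb E(M-\alpha n_0)_+=o(N)$, uniformly over outcome kernels, scores and levels. If the scores are almost surely distinct, the same holds for $\mathbb E|M-\alpha n_0|$.*

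*The condition holds for $\kappa(x,x')=e^{-\|x-x'\|^2}$ whenever the covariates have a density on $\mathbb R^d$.*

*Proof.* See Appendix F.

Here every calibration unit is affected, so IA-WCP returns the whole outcome space at every level. Some condition on $\kappa$ is necessary, since $\kappa\equiv1$ makes all units twins.

## 6 Conclusion

Under anonymous interference, conformal counterfactual prediction fails asymptotically exactly when near-twins are common. Large groups are the basic example. On nearest-neighbor networks in dimension at least two, the loss of coverage is a finite-sample effect of order $\sqrt k/N$, up to logarithms, for arbitrary outcome mechanisms.

We have not optimized the constants, so IA-WCP may remain the better finite-sample correction on small networks. As in Zecchin and Simeone (2026), the propensities are known and the score is fixed in advance. Training the score on the same network remains open.

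---

## A Preliminaries

### A.1 Representation of the scores

Under Assumptions 1 and 2, the scores are independent given covariates and treatments, and the law of $V_i$ depends on the treatments only through $K_i$. Let $U_1,\dots,U_N$ be independent uniform variables, independent of everything else. Let $f_i(\ell)$ be the $U_i$-quantile of the law of $V_i$ given $X_{1:N}$ and $K_i=\ell$, and set $f_i(\ell)=0$ for infeasible $\ell$. Without changing the joint law of covariates, treatments and scores, we may take
$$
V_i=f_i(K_i). \tag{9}
$$
Given $(X_{1:N},U_{1:N})$, the functions $f_i$ are deterministic and the treatments remain independent.

### A.2 Switches

Let $A_1,\dots,A_q$ be sets of units, and write $T(A)=\sum_{u\in A}T_u$. A *switch for $a$* is a pair of units $(u,u')$ such that $u\in A_a$, $u'\notin A_a$, and each $A_b$ with $b\ne a$ contains both units or neither.

**Lemma 1.** *Suppose that we are given $m_a\ge0$ switches for each $a$, all pairwise disjoint. Let $\mathcal G$ be generated by the sums $T_u+T_{u'}$ of the switches and by all treatments outside the switches. Given $\mathcal G$, the counts $T(A_1),\dots,T(A_q)$ are independent.*

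*Moreover, there are independent $\mathcal G$-measurable variables $\eta_a\ge0$, with $\mathbb E\eta_a\le C(1+m_a)^{-1/2}$, such that*
$$
\big\|\mathbb E[g(T(A_a)+e)-g(T(A_a))\mid\mathcal G]\big\|\le\eta_a\sup_\ell\|g(\ell)\|
$$
*for every function $g$ from the integers to a Euclidean space and every $\mathcal G$-measurable $e\in\{-1,0,1\}$. The constant depends only on $\underline\pi$.*

*Proof.* Call a switch active if its sum is one, and let $b_a$ be the number of active switches for $a$. A switch for $b\ne a$ contributes either its sum or zero to $T(A_a)$. Hence $T(A_a)$ is a $\mathcal G$-measurable integer plus the sum of $T_u$ over the active switches $(u,u')$ for $a$. Given $\mathcal G$, these $T_u$ are independent Bernoulli variables with means in $[\underline\pi^2,1-\underline\pi^2]$. This proves conditional independence.

The conditional mass function $\mu_a$ of $T(A_a)$ is log-concave, hence unimodal. Its characteristic function has modulus at most $\exp(-cb_a\sin^2(t/2))$, so Fourier inversion gives $\max\mu_a\le C(1+b_a)^{-1/2}$. Therefore
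$$
\sum_\ell|\mu_a(\ell)-\mu_a(\ell-1)|=2\max\mu_a\le C(1+b_a)^{-1/2}=:\eta_a ,
$$
which implies the stated inequality.

Switches are active independently, each with probability at least $\underline\pi$. Thus the $b_a$ are independent and $\mathbb E(1+b_a)^{-1}\le1/(\underline\pi(1+m_a))$. Jensen's inequality bounds $\mathbb E\eta_a$. ∎

### A.3 From discrepancy to coverage

**Lemma 2.** *With $D$ as in (5), $M-\alpha n_0\le2ND$. If the scores are distinct, then also $M-\alpha n_0\ge-2ND-1/\underline\pi$.*

*Proof.* Let $w(v)=\sum_jT_jW_j\mathbf 1\{V_j\ge v\}$ and $w=\sum_jT_jW_j$. Let $n_0(v)$ count the controls with score at least $v$. Since $\xi_i=(1-T_i)-T_iW_i$, we have $|n_0(v)-w(v)|\le ND$ and $|n_0-w|\le ND$.

If $M>0$, let $v$ be the smallest score of an uncovered control. By (1), $w(v)\le\alpha w$. Hence $M\le n_0(v)\le\alpha n_0+2ND$.

If $M<n_0$, let $i$ be the covered control with the largest score $v$. By (1), $w(v)\ge\alpha w-W_i$. When the scores are distinct,
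$$M\ge n_0(v)-1\ge\alpha n_0-2ND-(W_i+1),$$
and $W_i+1=1/\pi_i$. The remaining cases are immediate. ∎

## B Proof of Theorem 1

Condition on $(X_{1:N},U_{1:N})$. By Lemma 2 and $\theta\ge1/N$, it suffices to prove
$$
\mathbb ED^2\le C\theta\log^2(2/\theta). \tag{10}
$$
We adjoin dummy units that lie in no neighborhood and have independent Bernoulli$(1/2)$ treatments. They serve only as members of switches.

**Step 1: subsampling.** Let $n=\lceil1/\theta\rceil\le N$, and let $F$ be an independent, uniformly drawn $n$-subset of $\{1,\dots,N\}$. Define $D_F$ as in (5), with the average taken over $F$. The full average is the mean of the subsample averages. By Jensen's inequality, $D^2\le\mathbb E_FD_F^2$. Fix $F$ for now.

**Step 2: switches for a pair.** Let $i,j\in F$ be distinct with $i\sim j$. Put $A=\mathcal N_i\setminus\{j\}$ and $B=\mathcal N_j\setminus\{i\}$, so that $|A\triangle B|=s_{ij}$. A switch for $A$ can be formed in two ways:

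- pair a unit of $A\setminus B$ with a dummy unit;
- pair a unit of $A\cap B$ with a unit of $B\setminus A$.

Reserve half of each of these three regions, rounded down, for $A$, and a disjoint half for $B$. Since
$$
|A\setminus B|+\min\{|A\cap B|,|B\setminus A|\}=\min\{s_{ij},|\mathcal N_i|-1\},
$$
one of the two ways yields at least $\lfloor\min\{s_{ij},|\mathcal N_i|-1\}/4\rfloor$ switches for $A$. Keep that many, or $n$ if this is smaller, and call the number kept $m_{ij}$. Then
$$
\frac1{1+m_{ij}}\le\frac4{1+s_{ij}}+\frac4{|\mathcal N_i|}+\frac1n . \tag{11}
$$
Choose $m_{ji}$ switches for $B$ in the same way. The switches belonging to this pair are disjoint and avoid $i$ and $j$. Switches belonging to different pairs may overlap.

**Step 3: freezing the other treatments.** Let $\Omega$ consist of $F$ and all members of the chosen switches, so that $|\Omega|\le3n^3$. Condition on the treatments outside $\Omega$. By (9), the scores of the units in $F$ now take values in a deterministic list of at most $4n^4$ numbers.

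Sort the list in decreasing order and split it into dyadic blocks at $L=1+\lceil\log_2(4n^4)\rceil$ scales. Each entry lies in at most $L$ blocks, and each initial segment is a disjoint union of at most $L$ blocks. Let $g_i(\ell)$ be the indicator vector of the blocks that contain $f_i(\ell)$, so that $\|g_i(\ell)\|^2\le L$. The Cauchy–Schwarz inequality gives
$$
(nD_F)^2\le L\,\Big\|\sum_{i\in F}\xi_ig_i(K_i)\Big\|^2 . \tag{12}
$$

**Step 4: covariances.** Expand the square in (12). Each diagonal term is at most $CL$. If $i\ne j$ and $j\notin\mathcal N_i$, then neither $K_i$ nor $K_j$ depends on $T_j$, and the cross term has mean zero. The same holds if $i\notin\mathcal N_j$.

For distinct $i\sim j$, apply the identity $\mathbb E[\xi_ih(T_i)]=-(1-\pi_i)(h(1)-h(0))$ to both units. With $\nabla g(\ell)=g(\ell+1)-g(\ell)$, it gives
$$
\mathbb E\big[\xi_i\xi_j\langle g_i(K_i),g_j(K_j)\rangle\big]
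=(1-\pi_i)(1-\pi_j)\,\mathbb E\big\langle\nabla g_i(T(A)),\nabla g_j(T(B))\big\rangle .
$$
No member of a switch has been frozen, so Lemma 1 applies. The absolute value of this term is at most
$$
\frac{CL}{\sqrt{(1+m_{ij})(1+m_{ji})}}\le CL\Big(\frac1{1+m_{ij}}+\frac1{1+m_{ji}}\Big).
$$

**Step 5: averaging.** A given pair lies in $F$ with probability at most $n^2/N^2$. Also, the sum of $1/|\mathcal N_i|$ over ordered pairs $i\sim j$ with $i\ne j$ is at most $N$. Combining (11) and (12), and averaging over the frozen treatments and $F$, gives
$$
\mathbb ED^2\le CL^2\Big(\frac1n+\theta+\frac1N\Big)\le CL^2\theta .
$$
Since $n\le2/\theta$, we have $L\le C\log(2/\theta)$, and (10) follows. ∎

## C Proof of Theorem 2

### C.1 A count that no treated unit sees

Pairs with $1+s_{ij}>2/\theta$ contribute at most $\theta/2$ to (3). Hence there are a unit $o$ and a set $Q$ of at least $\theta N/2$ units such that $i\sim o$ and $1+s_{io}\le2/\theta$ for all $i\in Q$. Put
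$$
\Sigma=T(\bar{\mathcal N}_o),\qquad L_i=K_i-|\bar{\mathcal N}_i\setminus\bar{\mathcal N}_o|\quad(i\in Q).
$$
The identity
$$K_i+T_i=\Sigma+T(\bar{\mathcal N}_i\setminus\bar{\mathcal N}_o)-T(\bar{\mathcal N}_o\setminus\bar{\mathcal N}_i)$$
gives $L_i\le\Sigma-T_i$. In particular, every treated unit of $Q$ has $L_i<\Sigma$.

Let $H_i$ be the event that $T_i=0$, every unit of $\bar{\mathcal N}_i\setminus\bar{\mathcal N}_o$ is treated, and no unit of $\bar{\mathcal N}_o\setminus\bar{\mathcal N}_i$ is treated. On $H_i$ we have $L_i=\Sigma$. This event prescribes the treatments of $1+s_{io}$ distinct units, so
$$
\Pr[H_i]\ge\underline\pi^{\,2/\theta}. \tag{13}
$$

### C.2 Proof of part (a)

Set $Y_i(1)=g(L_i)$ for $i\in Q$, and set all other potential outcomes to zero. Let $g=0$ on the negative integers. Fix $\zeta>0$ and choose $g(0),g(1),\dots,g(N)$ in turn.

On $\{\Sigma=\ell\}$, the observed data depend only on the values of $g$ below $\ell$, which have already been chosen. We can therefore take $g(\ell)$ so large that
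$$
\Pr[\Sigma=\ell\text{ and some bounded }\Gamma_i\text{ contains }g(\ell)]\le\zeta/(N+1).
$$
Later choices do not alter this probability. Outside an event of probability $\zeta$, each $H_i$ then implies that $\Gamma_i$ is unbounded or misses $Y_i(1)=g(\Sigma)$.

Sum (13) over $Q$, divide by $\mathbb En_0\le N$, and let $\zeta\to0$. ∎

### C.3 Proof of part (b)

Let
$$\gamma=\min\{\theta_0/2,\ \underline\pi(1-\alpha)/2\},\qquad \zeta=\tfrac12\min\{\alpha,\ \gamma\underline\pi^{\,2/\theta_0}\}.$$
Shrink $Q$ to $\lceil\gamma N\rceil$ units. For large $N$, we have $\sum_{i\notin Q}(1-\pi_i)\ge\alpha\mathbb En_0$. So there is a set $J$, disjoint from $Q$, such that $\sum_{i\in J}(1-\pi_i)$ is within one of $(\alpha-\zeta)\mathbb En_0$.

Let $g$ be strictly increasing with values in $(0,1)$. Set $Y_i(1)=2$ on $J$, $Y_i(1)=g(L_i)$ on $Q$, and $Y_i(1)=0$ elsewhere.

By Chebyshev's inequality, the treated units of $J$ hold a fraction $\alpha-\zeta+o_P(1)$ of the calibration weight, uniformly over networks. With probability $1-o(1)$, WCP therefore misses every control whose score exceeds all treated scores outside $J$. These include all controls in $J$ and all $i\in Q$ for which $H_i$ occurs. By (13), the miscoverage is at least
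$$\alpha-\zeta+\gamma\underline\pi^{\,2/\theta_0}-o(1)\ge\alpha+\zeta-o(1).\qquad∎$$

## D Proof of Theorem 3

We may assume that $N$ is large and, by symmetry, that $I=N$. Put $r=(k/N)^{1/d}$ and $q=2\lceil\log N\rceil$.

### D.1 The coupling

For $j<N$, let $B_j$ be the closed ball centered at $X_j$ that defines its observed neighborhood, and let $r_j$ be its radius. Let $A_j$ consist of the units other than $j$ and $N$ whose covariates lie in $B_j$. The observed count is $K_j=T(A_j)$. The affected units form the set $\mathcal H=\{j<N:X_N\in B_j\}$.

The ideal count is $K_j+e_j$, where $e_j=0$ for $j\notin\mathcal H$. For $j\in\mathcal H$ we have $e_j=1$, except in the inductive nearest-neighbor case. There the new unit displaces the farthest neighbor $j^-$, and $e_j=1-T_{j^-}$. For the target $Y_N(0)$, the shifts lie in $\{-1,0\}$ and the argument is the same.

Use (9) with the same functions $f_j$ for the observed and ideal scores. Then
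$$
p_N^{\rm int}(v)-p_N(v)=\frac{R(v)}{W_N+\sum_{j<N}T_jW_j}, \tag{14}
$$
where
$$
R(v)=\sum_{j\in\mathcal H}T_jW_j\big[\mathbf 1\{f_j(K_j+e_j)\ge v\}-\mathbf 1\{f_j(K_j)\ge v\}\big].
$$
By Hoeffding's inequality, the denominator in (14) is at least $cN$ with probability at least $1-e^{-cN}$.

### D.2 Regularity of the sample

Consider the class of intersections of at most $q$ sets, each a closed ball or the complement of one. Balls have VC dimension $d+1$, so the logarithm of the shatter coefficient of this class on $2N$ points is at most $C\log^2N$.

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) then give the following, with $\Lambda=C\log^2N$ and $P_X$ the covariate law. With probability at least $1-1/N$, every set $A$ in the class satisfies
$$
\tfrac12NP_X(A)-\Lambda\le\#\{i\le N:X_i\in A\}\le2NP_X(A)+\Lambda . \tag{15}
$$
Conditioning on $T_N=0$ multiplies the failure probability by at most $1/\underline\pi$. From now on, fix covariates satisfying (15), and fix $U_{1:N}$.

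A ball centered in the cube with radius $\rho\le\sqrt d$ has mass between $c\rho^d$ and $C\rho^d$. A nearest-neighbor ball $B_j$ contains $k+1$ or $k+2$ sample points. Let $C_0$ be a large constant.

If $k\le C_0\Lambda$, then (15) gives $r_j\le C(\Lambda/N)^{1/d}$ for all $j$. Hence $|\mathcal H|\le C\Lambda$ and $\sup_v|R(v)|\le C\Lambda$, which suffices for (6).

Assume therefore that $k>C_0\Lambda$. Under either rule,
$$
cr\le r_j\le Cr,\qquad|\mathcal H|\le Ck,\qquad\operatorname{vol}([0,1]^d\setminus B_j)\ge c . \tag{16}
$$
For nearest neighbors, the last bound follows from (15), because at least $\varepsilon(N-2)$ points lie outside $B_j$. For the radius rule, it holds because a ball of radius $1/2$ has volume below $0.8$ when $d\ge2$.

For $i,j\in\mathcal H$, define
$$u(i,j)=1+k\|X_i-X_j\|/r\in[1,Ck].$$
For fixed $i$ and $1\le z\le Ck$, inequality (15) shows that at most $Ck(z/k)^d+\Lambda\le C\Lambda z$ units $j$ have $u(i,j)\le z$. Summing over dyadic ranges gives
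$$
\max_{i\in\mathcal H}\sum_{j\in\mathcal H}u(i,j)^{-1/2}\le C\Lambda\sqrt k,\qquad
\sum_{i,j\in\mathcal H}u(i,j)^{-1}\le C\Lambda k\log N . \tag{17}
$$

### D.3 Supply of switches

**Lemma 3.** *Let $j_1,\dots,j_q\in\mathcal H$, with repetitions allowed, and put $u_a=\min_{b\ne a}u(j_a,j_b)$. The sets $A_{j_1},\dots,A_{j_q}$ admit pairwise disjoint switches, $m_a$ of them for $a$, such that*
$$
1+m_a\ge\frac{u_a}{C(\log N)^{d+5}} .
$$
*The switches avoid unit $N$, the units $j_a$ and their displaced neighbors $j_a^-$.*

*Proof.* Write $x_a$ and $\rho_a$ for the center and radius of $B_{j_a}$. Fix $a$, and let $\Delta=\min_{b\ne a}\|x_a-x_b\|$, so that $u_a=1+k\Delta/r$ and $\Delta\le Cr$. We first construct $\ell_a$ disjoint switches for $a$ alone. If $\Delta=0$, take $\ell_a=0$. Suppose that $\Delta>0$.

*Directions that stay in the cube.* By (16), for a small constant $c_1$, the part of the cube at distance more than $\rho_a+c_1$ from $x_a$ has volume at least $c$. The directions $\omega$ from $x_a$ toward that part have normalized spherical measure at least a constant $c_2$. For these directions, convexity keeps $x_a+\rho\omega$ in the cube whenever $0\le\rho\le\rho_a+c_1$.

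*Directions that avoid the other spheres.* Let $h_b(y)=\|y-x_b\|^2-\rho_b^2$. As a function of $\omega$,
$$h_b(x_a+\rho_a\omega)=\text{constant}+2\rho_a\langle\omega,x_a-x_b\rangle .$$
When $d\ge2$, a coordinate of a uniform direction falls in a given interval of length $\zeta$ with probability at most $C\sqrt\zeta$. Take $\zeta=c/q^2$ with $c$ small. A union bound leaves directions of measure at least $c_2/2$ for which, in addition,
$$
|h_b(x_a+\rho_a\omega)|>\zeta\rho_a\Delta\qquad\text{for all }b\ne a .
$$

Along such a ray, the derivative of $h_b$ has modulus at most $C\rho_a$ for $\rho\le2\rho_a$. Hence, for a small constant $c_3$, no $h_b$ with $b\ne a$ vanishes on the segment $|\rho-\rho_a|\le c_3\zeta\Delta$. Decreasing $c_3$ if necessary, this segment lies in the cube and has $\rho\ge\rho_a/2$.

*A cell that the ball cuts.* The functions $h_b$ are affine in $(y,\|y\|^2)\in\mathbb R^{d+1}$, so they have at most $q^{d+1}$ strict sign patterns. One pattern is therefore shared by directions of measure at least $cq^{-d-1}$.

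Let $\mathcal C$ be the corresponding intersection of the other balls and their complements. In polar coordinates, both $\mathcal C\cap B_{j_a}$ and $\mathcal C\setminus B_{j_a}$ meet the cube in volume at least $cq^{-d-3}\Delta r^{d-1}$.

Apply (15) to these two sets and discard the at most $2q+1$ excluded units. A remaining point of the first set and a remaining point of the second form a switch for $a$. Since $N\Delta r^{d-1}=u_a-1$, we obtain
$$
\ell_a\ge cq^{-d-3}(u_a-1)-C\Lambda \tag{18}
$$
disjoint switches for $a$.

*Disjointness across indices.* Process the indices in increasing order of $\ell_a$, keeping $m_a=\lfloor\ell_a/(2q)\rfloor$ switches for $a$. Earlier choices use at most $(q-1)\ell_a/q$ units, and each of them meets at most one switch for $a$. So enough switches remain. The claim follows from (18) and $1+m_a\ge\max\{1,\ell_a/(2q)\}$. ∎

### D.4 The moment bound

Fix $v$ and expand $R(v)^q$ as a sum over tuples $(j_1,\dots,j_q)\in\mathcal H^q$. For each tuple, use the switches of Lemma 3. The factors $T_{j_a}W_{j_a}$ and the shifts $e_{j_a}$ are then $\mathcal G$-measurable. Lemma 1 bounds the absolute expectation of the corresponding product by $\prod_aC(1+m_a)^{-1/2}$. Hence
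$$
\mathbb ER(v)^q\le\big(C(\log N)^{(d+5)/2}\big)^q\sum_{j_1,\dots,j_q\in\mathcal H}\ \prod_{a=1}^qu_a^{-1/2}. \tag{19}
$$

For each tuple, let $\sigma(a)\ne a$ attain the minimum that defines $u_a$. Break ties by a fixed order on the unordered pairs $\{a,b\}$. Then every cycle of $\sigma$ has length two, and there are at most $q^q$ possible maps $\sigma$.

For a fixed such map, sum $\prod_au(j_a,j_{\sigma(a)})^{-1/2}$ over all tuples. Repeatedly sum out an index to which no remaining index points. By (17), each of these steps costs at most $C\Lambda\sqrt k$. What remains is a collection of two-cycles, each costing at most $C\Lambda k\log N\le(C\Lambda\sqrt k)^2$.

The sum in (19) is therefore at most $(Cq\Lambda\sqrt k)^q$. Since $q$ is even,
$$
\|R(v)\|_{L^q}\le R_0:=C\sqrt k\,(\log N)^{(d+11)/2}.
$$

Markov's inequality gives $\Pr[|R(v)|>e^2R_0]\le e^{-2q}\le N^{-4}$. It suffices to let $v$ range over the at most $N^2$ values $f_j(\ell)$. A union bound and (14) prove (6).

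Finally, on the event (6), $p_I(V_I)\le\alpha$ implies $p_I^{\rm int}(V_I)\le\alpha+\delta_N$. Thus (7) follows from (2). ∎

## E Tightness of the Bounds

### E.1 A two-level model

Both constructions use $\pi\equiv1/2$, $E_i=K_i$ and $S(x,e,y)=y$. Let $Y_i(1)=Z_i+U_i$, where $U_i$ is uniform on $(0,1)$ and $Z_i$ is Bernoulli with mean
$$\beta_i(K_i)\in[(1+\alpha)/2,\,1].$$
All these variables are independent given covariates and treatments. We may assume that $N$ is large in terms of $\alpha$.

Let $n_1$ be the number of treated calibration units, and let $z_1$ count those with $Z_j=1$. Put $m=\lfloor\alpha(n_1+1)\rfloor$. The weights are equal, so WCP misses a target exactly when its score ranks among the top $m$ of the $n_1+1$ scores.

By Hoeffding's inequality, the event $\mathcal E=\{n_1\ge N/4,\ z_1\ge m\}$ has probability at least $1-Ce^{-cN}$. On $\mathcal E$, given the treatments and all $Z_j$,
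$$
\text{a target }i\text{ is missed with probability }\frac{Z_i\,m}{z_1+1}. \tag{20}
$$

### E.2 Proof of Proposition 1

Here $\xi_i=1-2T_i$. Summing (20) over the controls gives, on $\mathcal E$,
$$
\mathbb E[M\mid T,Z]-\alpha n_0=\frac m{z_1+1}\Big(\sum_i\xi_iZ_i-1\Big)+(m-\alpha n_0).
$$
On $\mathcal E$ we have $m/(z_1+1)\ge\alpha/2$. Moreover, $\|m-\alpha n_0\|_{L^2}\le C\sqrt N$. Applying Jensen's inequality twice gives
$$
\|M-\alpha n_0\|_{L^2}\ge\frac\alpha2\Big\|\sum_i\xi_i\beta_i(K_i)\Big\|_{L^2}-C\sqrt N . \tag{21}
$$

Take
$$\beta_i(\ell)=\frac{3+\alpha}4+\frac{1-\alpha}4\cos\big(\phi+\lambda(\ell-|\mathcal N_i|/2)\big).$$
Averaged over a uniform phase $\phi$, the squared norm on the right of (21) is at least
$$c\,\mathbb E\Big|\sum_i\xi_ie^{\mathrm i\lambda(K_i-|\mathcal N_i|/2)}\Big|^2 .$$

Write $z=\cos(\lambda/2)$, and use $K_i-|\mathcal N_i|/2=-\frac12\sum_{l\in\mathcal N_i}\xi_l$. In the last expectation, the diagonal terms equal one. The term of distinct units $i\sim j$ equals $(1-z^2)z^{s_{ij}}$, and all other terms vanish. For $z\in[0,1]$, the expectation is thus at least $\sum_{i\sim j}(1-z^2)z^{s_{ij}}$.

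Pairs with $1+s_{ij}\le2/\theta$ contribute at least $\theta/2$ to (3). So some range $2^{l-1}\le1+s_{ij}<2^l$, with $l\ge1$, contributes at least $c\theta/\log(2/\theta)$. Choose $z=1-2^{-l}$. Every pair in this range satisfies
$$(1-z^2)z^{s_{ij}}\ge\frac{2^{-l}}4\ge\frac1{8(1+s_{ij})}.$$
For some $\phi$, the squared norm in (21) is therefore at least $cN^2\theta/\log(2/\theta)$. ∎

### E.3 Proof of Proposition 2

Let $I=N$. For every unit, take $\beta(\ell)=1$ if $\ell>\lfloor k/2\rfloor$, and $\beta(\ell)=(1+\alpha)/2$ otherwise. The intervention cannot decrease a count. We can thus couple the ideal version $\tilde z_1$ of $z_1$ so that $\tilde z_1\ge z_1$, keeping $Z_N$ unchanged.

By symmetry, unit $N$ lies in $k$ neighborhoods on average. Given the covariates, an affected unit $j$ satisfies
$$T_j=1,\qquad e_j=1,\qquad K_j=\lfloor k/2\rfloor$$
with probability at least $\frac14\Pr[\mathrm{Bin}(k-1,1/2)=\lfloor k/2\rfloor]\ge c/\sqrt k$. In that case, the intervention raises $Z_j$ with probability $(1-\alpha)/2$. Since $Z_N$ is conditionally independent of the other units and has conditional mean at least $1/2$,
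$$
\mathbb E[Z_N(\tilde z_1-z_1)]\ge c\sqrt k .
$$

The ideal scores are exchangeable and distinct, so the ideal miscoverage is $\mathbb E[m/(n_1+1)]\ge\alpha-2/N$. By (20), the observed miscoverage exceeds it by at least
$$
\mathbb E\Big[\frac{Z_N\,m\,(\tilde z_1-z_1)}{(z_1+1)(\tilde z_1+1)};\ \mathcal E\Big]-\Pr[\mathcal E^c]\ \ge\ \frac{c\sqrt k}N-Ce^{-cN},
$$
where we used $m\ge cN$ on $\mathcal E$. ∎

## F Proof of Theorem 4

Lemma 2 does not use Assumption 2, so it suffices to show that $\mathbb ED^3\to0$ uniformly.

**Step 1: reduction to three units.** Order the units by decreasing score, breaking ties at random, and write $i\preceq l$ if $i$ comes no later than $l$. Let $P_m$ be the sum of the first $m$ variables $\xi_i$ in this order.

We have $\max_m|P_m|\ge ND$ and $P_0=0$, and the increments are at most $1/\underline\pi$ in modulus. Hence $|P_m|\ge ND/2$ for at least $\underline\pi ND/2$ indices $m$. It follows that
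$$
cN^3D^3\le\sum_mP_m^2=\sum_{i,j,l}\xi_i\xi_j\mathbf 1\{i\preceq l,\ j\preceq l\}.
$$
By exchangeability of the units,
$$
\mathbb ED^3\le C/N+C\,\big|\mathbb E[\xi_1\xi_2\mathbf 1\{1\preceq3,\ 2\preceq3\}]\big| . \tag{22}
$$
By Assumption 1, the indicator in (22) may be replaced by its conditional mean, which is a $[0,1]$-valued function of $(X_{1:3},E_{1:3})$.

Given $(X_{1:3},T_{1:3})$, the vector $E_{1:3}$ is a constant plus a sum of $N-3$ independent vectors, whose law $\nu$ is spread out. Changing $T_1$ from zero to one translates this vector by $(0,\kappa(X_2,X_1),\kappa(X_3,X_1))$.

Since $\xi_1$ is centered given $(X_{1:3},T_2,T_3)$, the last term of (22) is at most $C$ times the expected total variation distance between the sum and this translate. This bound does not involve the outcome kernel or the score.

**Step 2: the translation is hidden.** We recall the standard argument. The convolution of two bounded integrable densities is continuous. Hence some convolution power of $\nu$ dominates a positive multiple of the uniform law on a cube.

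A long sum of steps from $\nu$ can therefore be realized so that it contains a binomial number $l$ of independent uniform summands, with $l\to\infty$ in probability. The sum of these summands has independent coordinates with unimodal densities of height $O(l^{-1/2})$. Its total variation distance from a fixed translate is thus $O(l^{-1/2})$. Dominated convergence over $X_{1:3}$ shows that (22) tends to zero.

**Step 3: Gaussian weights.** For distinct $x_1,x_2,x_3$, let $\Phi(y)=(e^{-\|x_a-y\|^2})_{a=1}^3$. The three coordinates are linearly independent functions that vanish at infinity, so no nontrivial combination of them is constant. The partial derivatives of $\Phi$, taken over all points, therefore span $\mathbb R^3$.

The map $(y_1,y_2,y_3)\mapsto\Phi(y_1)+\Phi(y_2)+\Phi(y_3)$ consequently has rank three somewhere. Being analytic, it has rank three almost everywhere, and so it sends absolutely continuous laws to absolutely continuous laws. Three units are all treated with positive probability, and their covariates then have a joint density. Hence $\nu^{*3}$ is not singular. ∎
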